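\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\def\Ds{\mathcal{D}}
\def\Itm{\mathcal{I}}
\def\FI{\mathsf{FI}}
\def\TFI{\mathsf{TFI}}
\def\tf{t_\pi}
\def\eps{\varepsilon}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Mining the True Frequent Itemsets with an Instance-Optimal Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dataset consists of $n$ independent samples from an unknown distribution $\pi$, the itemsets of interest are those that $\pi$ generates with probability at least $\theta$, the True Frequent Itemsets (TFIs). Riondato and Vandin used the VC-dimension to compute a threshold $\hat\theta$ above which, with probability $1-\delta$, the dataset contains only TFIs. Later work lowered the threshold with Rademacher averages. These results do not say how many TFIs could have been found. In this work we give a threshold with the same guarantee and prove that its \emph{margin}, the distance above $\theta$ beyond which every itemset is reported, is optimal \emph{for every} $\pi$ in the local minimax sense. If any algorithm, even one that knows $\pi$, attains margin $\eps$ near $\theta$ on small random perturbations of $\pi$, then we attain margin $O(\eps+\eta)$ on $\pi$, where $\eta$ is the sampling error of a single itemset. With a constant factor more data, the coefficient of $\eps$ is arbitrarily close to $2$. We prove that no algorithm achieves a coefficient below $2$, with any amount of data. The method expands only TFIs and solves no hard optimization problem. There are distributions on which its margin is $O(n^{-1/2})$ while the margins of the VC-dimension and Rademacher methods are $\Omega(1)$.
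\end{abstract}

{\bf Keywords:} Frequent itemsets, False positives, Instance optimality, Sample splitting, Lower bounds.

\section{Introduction}\label{sec:intro}

Frequent itemsets~\cite{AIS} are often mined in order to learn about a population from which the data were drawn. Consider an analyst who holds a random sample of prescriptions and wants the combinations of drugs that occur in at least a fraction $\theta$ of \emph{all} prescriptions. If she mines the sample at frequency $\theta$, she obtains some combinations that passed the threshold by chance. Riondato and Vandin~\cite{RV} formalized her task as that of finding the \emph{True Frequent Itemsets} (TFIs) of an unknown distribution $\pi$. Their main theorem provides a threshold $\hat\theta\ge\theta$ such that, with probability at least $1-\delta$, mining at $\hat\theta$ gives no \emph{false positives}.

The empty output has no false positives either, so the analyst needs a second guarantee: every itemset with true frequency at least $\theta+\eps$ should be reported, for a \emph{margin} $\eps$ that is as small as possible. The best margin depends on $\pi$, since it reflects how many itemsets lie near $\theta$ and how they are correlated.

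The established approach is to bound the largest deviation between observed and true frequencies over a family of itemsets, and to add this bound to $\theta$. This can be very wasteful. Let $\theta=0.25$, let one item have true frequency $0.4$, and let a fifth of the transactions be long and irregular, on other items. No itemset built on those other items can have a frequency much above $0.2$, so the instance is easy. Nevertheless, these itemsets can inflate the deviation bound so much that the method of~\cite{RV} and its successor TFP-R~\cite{MCR} both miss the frequent item (Sect.~\ref{sec:eval}). We ask whether a single algorithm can have nearly the best possible margin on \emph{every} distribution.

\subsection{Our contributions.}
We show that it can. Below, $n$ is the size of the dataset, and $\eta$, of order $\sqrt{\theta\ln(2/\delta)/n}+\ln(2/\delta)/n$, is the sampling error of \emph{one} itemset of true frequency $\theta$.
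\begin{itemize}
\item We define a threshold $\hat\theta$ by letting each half of the dataset test the itemsets in the order suggested by the other half. It has the distribution-free guarantee of~\cite{RV}, and with probability $1-\delta$ its computation expands only TFIs (Thm.~\ref{thm:valid}).
\item Our main result is that this threshold is \emph{instance-optimal among all algorithms} (Thm.~\ref{thm:main} and Corol.~\ref{cor:main}). Suppose that an algorithm that knows $\pi$ and reads $n$ transactions attains margin $\eps$, at the levels near $\theta$, on random perturbations of $\pi$ of the size of the sampling noise. Then our margin on $\pi$ is $O(\eps+\eta)$. If that algorithm reads $\gamma n/20$ transactions, our margin is $(2+\gamma)\eps+O(\eta/\gamma)$. The hidden constants are universal. In particular, they do not depend on the number of items or on the lengths of the transactions.
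\item The coefficient $2$ is \emph{the best possible for any algorithm}, whatever its sample size (Thm.~\ref{thm:two}).
\item Against methods that mine at a threshold, such as those of~\cite{RV,MCR}, no perturbation is needed. Our margin is at most $\eta$ plus twice the margin that the best such method has near $\theta$, on $\pi$ itself, with half of the data (Thm.~\ref{thm:rules}). It can be smaller than the margins of~\cite{RV,MCR} by a factor of order $\sqrt n$ (Thm.~\ref{thm:sep}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prev} discusses earlier work and Sect.~\ref{sec:prel} gives the definitions. Section~\ref{sec:hyb} develops the main tool. The algorithm and its optimality are the subject of Sect.~\ref{sec:main}. We compare it with earlier methods in Sect.~\ref{sec:eval} and conclude in Sect.~\ref{sec:concl}.

\section{Previous work}\label{sec:prev}

Riondato and Vandin~\cite{RV} first bound the deviations of all itemsets by some $\eps_1$ and mine the dataset at $\theta-\eps_1$. They then solve Set-Union Knapsack Problems to bound the (empirical) VC-dimension of the negative border of the TFIs, which yields a second bound $\eps_2$ and the threshold $\theta+\eps_2$. Rademacher averages were applied to itemsets by Riondato and Upfal~\cite{RU}, and to true frequent sequential patterns by Santoro et al.~\cite{STV}. The strongest method for TFIs that we know of is TFP-R, by Pellegrina et al.~\cite{MCR}, which iterates a variance-aware bound based on Monte-Carlo Rademacher averages. We are not aware of an instance-optimality result for any method for this problem.

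Splitting the data to control false discoveries is a classical idea, used for patterns by Webb~\cite{Webb}. In the \emph{cross-screening} of Zhao et al.~\cite{ZSR}, each half of the data plans the analysis of the other. One of the variants they recommend orders the hypotheses on one half and tests them on the other until the first failure. The split fixed sequence testing of Angelopoulos et al.~\cite{LTT} is similar. Our algorithm applies this known principle and turns its outcome into a threshold for the whole dataset. The best-first traversal that it uses is familiar from top-$k$ mining~\cite{PV}. Our contribution is the proof that no algorithm can do much better, on any distribution, and the determination of the best coefficient.

Judging a procedure against competitors that must work in a neighborhood of the true distribution is the local minimax viewpoint of H\'ajek and Le~Cam~\cite{Hajek}. Random finite populations were used for lower bounds in testable learning by Gollakota et al.~\cite{GKK}, and Bun et al.~\cite{BDF} prove related bounds for identity testing. Those bounds match Rademacher upper bounds up to a quadratic gap in the sample size. Cohen et al.~\cite{CKW} prove minimax optimality of the empirical mean for families of product measures. Su~\cite{Su} gives finite-sample simultaneous intervals for $d$ means whose width approaches a Gaussian benchmark when $\log d$ is small compared with a power of $n$. For itemsets, $\log d$ is proportional to the number of items, which we do not restrict. Finally, one step of the proof of Thm.~\ref{thm:main} is the ghost sample argument of Vapnik and Chervonenkis~\cite{VC}.

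\section{Preliminaries}\label{sec:prel}

\subsection{Itemsets mining.}
Let $\Itm$ be a finite non-empty set of items. A \emph{transaction} is a subset of $\Itm$, and an \emph{itemset} is a non-empty subset of $\Itm$. For a distribution $\pi$ on transactions, the \emph{true frequency} of an itemset $A$ is $\tf(A)=\Pr_{\tau\sim\pi}(A\subseteq\tau)$. For a sequence $S$ of transactions, $f_S(A)$ is the fraction of its entries that contain $A$. Neither quantity increases when $A$ grows. For a \emph{level} $s>0$, let
\[
\FI(S,s)=\{A: f_S(A)\ge s\},\qquad \TFI(\pi,s)=\{A:\tf(A)\ge s\}.
\]
The dataset $\Ds=(\tau_1,\dots,\tau_n)$ consists of $n=2m$ independent samples from $\pi$, with $m\ge2$. The user specifies $\theta\in(0,1]$ and $\delta\in(0,1)$.

\begin{definition}
A collection $\mathcal C$ of itemsets has \emph{margin $\eps$ at level $s$} for $\pi$ if
\[
\TFI(\pi,s+\eps)\subseteq\mathcal C\subseteq\TFI(\pi,s).
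\]
\end{definition}

\paragraph{Goal.}
We want a threshold $\hat\theta\ge\theta$ such that, for every $\pi$, the collection $\FI(\Ds,\hat\theta)$ contains only TFIs with probability at least $1-\delta$, and its margin at level $\theta$ is close to the best possible.

\subsection{Two benchmarks.}
The first benchmark is the class of methods to which those of~\cite{RV,MCR} belong.

\begin{definition}
A \emph{threshold rule at level $s$} maps a sample $S$ to $\FI(S,\tilde\theta)$, where $\tilde\theta\ge s$ may depend on $S$, on random bits, and on $\pi$ itself.
\end{definition}

An arbitrary algorithm cannot serve as a benchmark on one distribution, because it could have the answer written into it. We therefore ask it to work on perturbations of $\pi$. A \emph{replica} of $\pi$ is the empirical distribution $\pi_P$ of a sample $P\sim\pi^m$. Its true frequencies are the $f_P(A)$, which differ from those of $\pi$ by the sampling noise of half a dataset.

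\begin{definition}\label{def:around}
Margin $\eps$ is \emph{attainable around $\pi$} at level $s$, with $q$ transactions and probability $p$, if there is a randomized algorithm with the following property. When $P\sim\pi^m$ and the algorithm receives $q$ independent samples from $\pi_P$, its output has margin $\eps$ at level $s$ for $\pi_P$ with overall probability at least $p$.
\end{definition}

This algorithm may depend on $\pi$, $s$, and $\eps$, may output any collection, and has unlimited running time. It only has to succeed on average over the replicas. In particular, any algorithm that works throughout a neighborhood of $\pi$ containing most replicas qualifies.

\subsection{Probabilistic tools.}
We fix
\begin{equation}\label{eq:eta}
L=\ln\frac2\delta,\qquad \eta=\sqrt{\frac{2\theta L}{m}}+\frac{2L}{3m},\qquad c=\theta+\eta .
\end{equation}
Besides the inequalities of Chebyshev and Hoeffding, we use four standard results.

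\begin{fact}[Bernstein's inequality~\cite{BLM}]\label{f:bern}
If $\tf(A)\le\theta$ and $S\sim\pi^m$, then $\Pr(f_S(A)\ge c)\le\delta/2$.
\end{fact}

\begin{fact}[McDiarmid's inequality~\cite{BLM}]\label{f:mcd}
Let $G$ be a function of independent random variables that changes by at most $d_i$ when the $i$th variable changes. For $x>0$, each of $\Pr(G\ge\E G+x)$ and $\Pr(G\le\E G-x)$ is at most $\exp(-2x^2/\sum_i d_i^2)$.
\end{fact}

The VC-dimension of a collection of itemsets is that of the sets $\{\tau:A\subseteq\tau\}$, for $A$ in the collection.

\begin{fact}[\cite{LLS}; see {\cite[Thm.~1]{RV}}]\label{f:vc}
There is a universal constant $c_0$ such that, if a collection has VC-dimension at most $d\ge1$ and $S\sim\pi^m$, then with probability at least $1-\beta$ all its members satisfy $|f_S(A)-\tf(A)|\le\sqrt{c_0(d+\ln(1/\beta))/m}$.
\end{fact}

\begin{fact}[Bretagnolle--Huber inequality~{\cite[Ch.~2]{Tsy}}]\label{f:bh}
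The two error probabilities of any test between distributions $\mu$ and $\nu$ sum to at least $\frac12\exp(-\mathrm{KL}(\mu\|\nu))$.
\end{fact}

\section{The hybrids of two samples}\label{sec:hyb}

In this section we show that the mere existence of a good algorithm around $\pi$ forces two independent samples from $\pi$ to agree: no itemset is well below level $s$ in one and well above it in the other. We first prove this for two samples that share the part seen by the algorithm, and then remove the shared part by interpolation.

Fix an integer $0\le q\le n$. Let $b=(1-1/m)^q$, let $g$ be a positive integer with $b>(1-b)/g$, and put
\begin{equation}\label{eq:lambda}
\lambda=\Bigl(b-\frac{1-b}{g}\Bigr)^{-1}\ge1 .
\end{equation}
For $v\in[0,1]$, draw the following independently: two samples $P,Q\sim\pi^m$, indices $I_1,\dots,I_q$ uniform in $\{1,\dots,m\}$, and coins $C_1,\dots,C_m\in\{0,1\}$ of mean $v$. Let $J=\{I_1,\dots,I_q\}$, so that $\Pr(i\notin J)=b$ for each $i$.

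\begin{definition}
The \emph{hybrids} $H^-$ and $H^+$ are the sequences of $m$ transactions given by
\[
(H^-_i,H^+_i)=\begin{cases}
(P_i,P_i)&\text{if } i\in J\text{ and }C_i=0,\\
(Q_i,Q_i)&\text{if } i\in J\text{ and }C_i=1,\\
(P_i,Q_i)&\text{if } i\notin J.
\end{cases}
\]
Let
\[
G_v(s,\eps)=\max_A\,\min\{\,s-f_{H^-}(A),\ f_{H^+}(A)-s-\eps\,\}.
\]
We call $\pi$ \emph{$(s,\eps,\beta)$-stable} if $\Pr(G_v(s,\eps)>0)\le2\beta$ for all $v\in[0,1]$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $\beta\in(0,1)$ and $\zeta=6\sqrt{\ln(1/\beta)/m}$.
\begin{enumerate}
\item If margin $\eps$ is attainable around $\pi$ at level $s$, with $q$ transactions and probability $1-\beta$, then $\pi$ is $(s,\eps,\beta)$-stable.
\item If it is attainable at level $s+\zeta$, with $q$ transactions and probability $\beta$, then $\pi$ is $(s,\eps+2\zeta,\beta)$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
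Fix $v$, and take an algorithm that attains margin $\eps$ at a level $s'$ with probability $p$. Given the indices and the coins, each hybrid has law $\pi^m$. Each hybrid is therefore independent of the indices, and its entries in positions $I_1,\dots,I_q$ are $q$ independent samples from its empirical distribution. These entries are the same in the two hybrids. Run the algorithm once on them, and call its output $\mathcal C$. For each of $\pi_{H^-}$ and $\pi_{H^+}$, the probability that $\mathcal C$ has margin $\eps$ at level $s'$ is at least $p$.

Condition on the indices, the coins, the shared entries, and the random bits of the algorithm. This fixes $\mathcal C$, while the remaining entries of $H^-$ and $H^+$ are independent samples from $\pi$. The two successes are thus conditionally independent, with the same conditional probability $Y$. Both occur with probability $\E Y^2\ge(\E Y)^2\ge p^2$, and in that case $\FI(H^+,s'+\eps)\subseteq\mathcal C\subseteq\FI(H^-,s')$. Hence
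\begin{equation}\label{eq:psq}
\Pr(G_v(s',\eps)\le0)\ge p^2 .
\end{equation}
The first claim follows, since $(1-\beta)^2\ge1-2\beta$.

For the second claim, let $G=G_v(s+\zeta,\eps)$. Changing one triple $(P_i,Q_i,C_i)$ changes $G$ by at most $1/m$. Changing one index affects at most two positions of the hybrids, so it changes $G$ by at most $2/m$. The squares of these bounds sum to $1/m+4q/m^2\le9/m$. Note that $\exp(-2m(\zeta/2)^2/9)=\beta^2$. By~\eqref{eq:psq} we have $\Pr(G\le0)\ge\beta^2$, so the lower tail in Fact~\ref{f:mcd} forces $\E G\le\zeta/2$. The upper tail then gives $\Pr(G>\zeta)\le\beta^2\le2\beta$. Since $G_v(s,\eps+2\zeta)=G-\zeta$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\pi$ be $(s,\eps,\beta)$-stable, let $\xi>0$ satisfy $m\xi^2\ge8(s+\eps+\xi)$, and let $w=\lambda(\eps+2\xi)$. For independent $P,Q\sim\pi^m$,
\[
\Pr\bigl(\exists A:\ f_P(A)\le s-\xi\ \text{ and }\ f_Q(A)\ge s-\xi+w\bigr)\le4(g+1)\beta .
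\]
\end{lemma}

\begin{proof}
Let $V=\{0,1/g,\dots,1\}$. Fix $P$ and $Q$ for which such an itemset $A$ exists, and fix $A$. We show that
\begin{equation}\label{eq:half}
\Pr(G_v(s,\eps)>0\mid P,Q)\ge\tfrac12\quad\text{for some } v\in V .
\end{equation}
This suffices: summing over $v\in V$ and taking expectations, half of the probability in the statement is at most $(g+1)\cdot2\beta$. From now on only the indices and the coins are random.

\emph{Means.} Let $\ell(z)=(1-z)f_P(A)+zf_Q(A)$. For a hybrid $H$, let $Z_i$ indicate that position $i$ is filled from $Q$. For $H^-$ we have $Z_i=C_i\one[i\in J]$, with mean $z=(1-b)v$. For $H^+$ we have $Z_i=1-(1-C_i)\one[i\in J]$, with mean $z=(1-b)v+b$. In both cases $\E f_H(A)=\ell(z)$.

\emph{Variances.} For $i\ne j$, the covariance of $\one[i\in J]$ and $\one[j\in J]$ is $(1-2/m)^q-(1-1/m)^{2q}\le0$. The covariance $\rho$ of $Z_i$ and $Z_j$ is this number times $v^2$ or $(1-v)^2$. So $\rho\le 0$, and $-\rho\le z(1-z)$ by the Cauchy--Schwarz inequality. Put $x_i=\one[A\subseteq P_i]$ and $y_i=\one[A\subseteq Q_i]$. Then $mf_H(A)=\sum_i(x_i+Z_i(y_i-x_i))$, whose variance is
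\[
(z(1-z)-\rho)\sum_i(y_i-x_i)^2+\rho\Bigl(\sum_i(y_i-x_i)\Bigr)^2
\le2z(1-z)\sum_i(y_i-x_i)^2
\le2\sum_i\bigl((1-z)x_i+zy_i\bigr).
\]
Hence $\operatorname{Var}f_H(A)\le2\,\E f_H(A)/m$.

\emph{Choice of $v$.} The affine function $\ell$ has slope at least $w$, and $\ell(0)\le s-\xi$. Let $v$ be the largest element of $V$ with $\ell((1-b)v)\le s-\xi$, so that $\E f_{H^-}(A)\le s-\xi$. If $v=1$, then
\[
\E f_{H^+}(A)=\ell(1)\ge s-\xi+w\ge s+\eps+\xi .
\]
If $v<1$, then $(1-b)v+b=(1-b)(v+1/g)+1/\lambda$ by~\eqref{eq:lambda}, and the maximality of $v$ gives
\[
\E f_{H^+}(A)\ge\ell\bigl((1-b)(v+1/g)\bigr)+w/\lambda>s+\eps+\xi .
\]

The function $\mu\mapsto\mu/(\mu-a)^2$ is decreasing for $\mu>a\ge0$. Chebyshev's inequality therefore gives
\[
\Pr(f_{H^-}(A)\ge s)\le\frac{2s}{m\xi^2}\le\frac14,\qquad
\Pr(f_{H^+}(A)\le s+\eps)\le\frac{2(s+\eps+\xi)}{m\xi^2}\le\frac14 .
\]
Outside these two events $G_v(s,\eps)>0$, which proves~\eqref{eq:half}.
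\end{proof}

\section{Finding the True Frequent Itemsets with an optimal margin}\label{sec:main}

The idea of the algorithm is as follows. A threshold is safe as soon as it exceeds the frequency of one itemset, the most frequent non-TFI. If this itemset is selected on one half of the data, then on the other half it behaves like a fixed itemset, and its frequency there is below $c=\theta+\eta$. We do not know which itemset it is, so we place the threshold above all the itemsets that look like it.

Let $\Ds_1$ and $\Ds_2$ be the first and the last $m$ transactions of $\Ds$, and write $f_1$ and $f_2$ for the frequencies in them. With $\max\emptyset=-\infty$, define
\begin{equation}\label{eq:alg}
h_1=\max\{f_1(A):f_2(A)<c\},\quad
h_2=\max\{f_2(A):f_1(A)<c\},\quad
\hat\theta=\max\Bigl\{\theta,\ \frac{h_1+h_2}{2}+\frac1n\Bigr\}.
\end{equation}
The output is $\FI(\Ds,\hat\theta)$. Since $f_\Ds=(f_1+f_2)/2$ and the values of $f_1$ and $f_2$ are multiples of $1/m$, we have the following.

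\begin{fact}\label{f:report}
An itemset $A$ with $f_1(A)>h_1$, $f_2(A)>h_2$, and $f_\Ds(A)\ge\theta$ is in the output.
\end{fact}

To compute $h_1$, order the items and put the singletons in a priority queue with key $f_1$, breaking ties by a fixed rule. Repeatedly remove the top itemset $A$. If $f_2(A)<c$, stop and return $f_1(A)$. Otherwise \emph{expand} $A$, that is, insert $A\cup\{x\}$ for every item $x$ that follows all items of $A$. Return $-\infty$ if the queue empties. Without the stopping rule, this procedure lists all itemsets by non-increasing $f_1$, in an order that depends only on $\Ds_1$. It therefore returns $h_1$. The computation of $h_2$ is symmetric.

\begin{theorem}\label{thm:valid}
For every $\pi$, with probability at least $1-\delta$, we have $\FI(\Ds,\hat\theta)\subseteq\TFI(\pi,\theta)$ and only TFIs are expanded. In that case, $\hat\theta$ and the output are obtained from $O((|\TFI(\pi,\theta)|+1)\,|\Itm|)$ frequency evaluations and queue operations.
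\end{theorem}

\begin{proof}
The first claim is trivial if all itemsets are TFIs. Otherwise, let $A_1$ be the first non-TFI in the order defined by $\Ds_1$, and let $A_2$ be the first in the order defined by $\Ds_2$. Since $A_1$ is independent of $\Ds_2$ and $A_2$ is independent of $\Ds_1$, Fact~\ref{f:bern} shows that $f_2(A_1)<c$ and $f_1(A_2)<c$ with probability at least $1-\delta$.

On this event the two traversals stop no later than at $A_1$ and $A_2$, so they expand only TFIs. Moreover, every non-TFI $A$ satisfies $f_i(A)\le f_i(A_i)\le h_i$ for $i=1,2$, whence $f_\Ds(A)<\hat\theta$. Each expansion inserts at most $|\Itm|$ itemsets, and the output is listed by a third traversal, with key $f_\Ds$, that expands only its members.
\end{proof}

\subsection{Comparison with all threshold rules.}

\begin{theorem}\label{thm:rules}
Suppose that at each of the levels $c$ and $c+\eps$ some threshold rule, given $m$ samples from $\pi$, has margin $\eps$ for $\pi$ with probability at least $1-\beta$. Then $\FI(\Ds,\hat\theta)$ has margin $\eta+2\eps$ at level $\theta$ with probability at least $1-\delta-4\beta$.
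\end{theorem}

\begin{proof}
Run both rules on both halves. With probability at least $1-4\beta$, all four runs succeed. The first rule uses a threshold of at least $c$, so every member of $\TFI(\pi,c+\eps)$ has frequency at least $c$ in both halves. Hence the itemsets over which $h_1$ and $h_2$ are maximized have true frequency below $c+\eps$. On each half, the second rule excludes all of them and includes every $B\in\TFI(\pi,c+2\eps)$. Thus $f_i(B)>h_i$ for $i=1,2$, and $f_\Ds(B)\ge c$. Fact~\ref{f:report} and Thm.~\ref{thm:valid} complete the proof.
\end{proof}

For example, the method of~\cite{RV} bounds the VC-dimension of an unknown border by maximizing over the antichains that could be that border. Our threshold adapts to the dimension of the \emph{actual} borders, without computing it. Recall that the \emph{positive border} of $\TFI(\pi,s)$ consists of its maximal members, and the \emph{negative border} of the minimal itemsets outside it.

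\begin{corollary}
Let $d\ge1$ and $x=\sqrt{c_0(d+\ln(8/\delta))/m}$. Suppose that both borders of $\TFI(\pi,s)$ have VC-dimension at most $d$ for $s\in\{c,c+2x,c+4x\}$. Then the output has margin $\eta+4x$ at level $\theta$ with probability at least $1-2\delta$.
\end{corollary}

\begin{proof}
For $s\in\{c,c+2x\}$, apply Fact~\ref{f:vc} to the negative border of $\TFI(\pi,s)$ and to the positive border of $\TFI(\pi,s+2x)$. By the monotonicity of frequencies, the rule $\tilde\theta=s+x$ has margin $2x$ at level $s$ with probability at least $1-\delta/4$. Now apply Thm.~\ref{thm:rules}.
\end{proof}

\subsection{Comparison with all algorithms.}
Let $q$, $g$, and $\lambda$ be as in Sect.~\ref{sec:hyb}. For $\eps>0$ define
\[
\xi(\eps)=\sqrt{\frac{8(c+2\lambda\eps)}{m}}+\frac{8(4\lambda+1)}{m},\qquad
r(\eps)=2\lambda\eps+\eta+(4\lambda+1)\,\xi(\eps).
\]
These quantities appear only in the analysis. The algorithm does not use them.

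\begin{theorem}\label{thm:main}
Let $\pi$ be any distribution, $\eps>0$, and $\beta\in(0,1)$. Let either
\[
(p,r)=\bigl(1-\beta,\ r(\eps)\bigr)\qquad\text{or}\qquad
(p,r)=\Bigl(\beta,\ r\bigl(\eps+12\sqrt{\ln(1/\beta)/m}\,\bigr)\Bigr).
\]
Suppose that margin $\eps$ is attainable around $\pi$ at each level in $[\theta,\theta+r]$, with $q$ transactions and probability $p$. Then
\[
\Pr\bigl(\TFI(\pi,\theta+r)\subseteq\FI(\Ds,\hat\theta)\subseteq\TFI(\pi,\theta)\bigr)\ge1-\delta-18(g+1)\beta .
\]
\end{theorem}

\begin{proof}
Let $\eps'=\eps$ in the first case and $\eps'=\eps+2\zeta$ in the second, with $\zeta$ as in Lemma~\ref{lem:stable}. Put $\xi=\xi(\eps')$ and $w=\lambda(\eps'+2\xi)$. Then $r=r(\eps')$ and $\theta+r=c+2w+\xi$. A number $\xi=\sqrt a+a'$ with $a,a'\ge0$ satisfies $\xi^2\ge a+a'\xi$, so
\begin{equation}\label{eq:xi}
m\xi^2\ge8(\theta+r).
\end{equation}
Both levels $s\in\{c+\xi,\ c+w+\xi\}$ satisfy $s\ge\theta$ and $s+\eps'+\xi\le\theta+r$. By Lemma~\ref{lem:stable}, $\pi$ is $(s,\eps',\beta)$-stable for both, and by~\eqref{eq:xi} Lemma~\ref{lem:interp} applies. Let $\alpha=4(g+1)\beta$. For $(i,j)\in\{(1,2),(2,1)\}$ we obtain
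\begin{align}
\Pr(\exists A:\ f_i(A)\le c,\ f_j(A)\ge c+w)&\le\alpha,\label{eq:first}\\
\Pr(\exists A:\ f_i(A)\le c+w,\ f_j(A)\ge c+2w)&\le\alpha.\label{eq:second}
\end{align}
By~\eqref{eq:first}, we have $h_1<c+w$ and $h_2<c+w$, except with probability $2\alpha$.

Let $\mathsf E_i$ be the event that some $A\in\TFI(\pi,\theta+r)$ has $f_i(A)\le c+w$. When it occurs, choose such an $A$ as a function of $\Ds_i$. The other half $\Ds_j$ is independent of this choice, so Chebyshev's inequality and~\eqref{eq:xi} give
\[
\Pr(f_j(A)<c+2w\mid\Ds_i)\le\frac{\tf(A)}{m(\tf(A)-c-2w)^2}\le\frac{\theta+r}{m\xi^2}\le\frac18 .
\]
Together with~\eqref{eq:second}, this yields $\Pr(\mathsf E_i)\le8\alpha/7$.

Thus, except with probability $2\alpha+16\alpha/7<18(g+1)\beta$, every $A\in\TFI(\pi,\theta+r)$ has $f_i(A)>c+w>h_i$ for $i=1,2$, and is in the output by Fact~\ref{f:report}. Theorem~\ref{thm:valid} gives the other inclusion.
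\end{proof}

\begin{corollary}\label{cor:main}
There is a universal constant $C$ with the following property. Let either
\begin{enumerate}
\item $q=n$ and $r=C(\eps+\eta)$, or
\item $q\le\gamma n/20$ and $r=(2+\gamma)\eps+C\eta/\gamma$, where $\gamma\in(0,1]$.
\end{enumerate}
Suppose that margin $\eps$ is attainable around $\pi$ at each level in $[\theta,\theta+r]$, with $q$ transactions and probability $1-\delta/558$. Then $\FI(\Ds,\hat\theta)$ has margin $r$ at level $\theta$ with probability at least $1-2\delta$. If $\eta$ is replaced by $\sqrt{\ln(2/\delta)/n}$ in the definition of $r$, attainability with probability $\delta$ suffices.
\end{corollary}

\begin{proof}
In the first case $b=(1-1/m)^{2m}\ge1/16$, and $g=30$ gives $\lambda\le32$. In the second case $b\ge1-q/m\ge1-\gamma/10$, and $g=1$ gives $2\lambda\le2/(1-\gamma/5)\le2+\gamma/2$.

By~\eqref{eq:eta}, both $\sqrt{\theta/m}$ and $1/m$ are $O(\eta)$. Hence $r(\eps)=2\lambda\eps+O(\eta+\sqrt{\eps/m})$ in both cases. For any constant $K$ we have $K\sqrt{\eps/m}\le\gamma\eps/2+K^2/(2\gamma m)$, where we take $\gamma=1$ in the first case. So $r(\eps)\le r$ for $C$ large enough, and we apply Thm.~\ref{thm:main} with $\beta=\delta/558$.

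For the last statement we may assume $L\le n$, since otherwise $r>1$ and Thm.~\ref{thm:valid} suffices. Then $\eta$ and $\sqrt{\ln(1/\beta)/m}$ are both $O(\sqrt{L/n})$, and we use the second case of Thm.~\ref{thm:main}.
\end{proof}

The last statement is a strong converse. If our algorithm does not reliably achieve margin $r$ on $\pi$, then at some level in $[\theta,\theta+r]$ every algorithm \emph{fails} to achieve margin $\eps$ around $\pi$ with probability more than $1-\delta$.

\paragraph{Additional knowledge about $\pi$.}
The method of~\cite{RV} benefits from being told that transactions are short, or that some combinations of items never occur. Such knowledge says that $\pi$ is supported on a given set $\mathcal X$ of transactions. Our algorithm is minimax optimal up to constants for all these sets at once, without being told which one applies. The following statement involves no replicas and no additive term.

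\begin{corollary}
There is a universal constant $C'$ with the following property. Let $\theta\le1/2$, $\delta\le1/8$, and $\eps\le\theta/C'$, and let $\mathcal X$ contain the empty transaction and at least one other. Suppose that some algorithm reading $n$ transactions has margin $\eps$ at level $\theta$, with probability at least $1-\delta$, for every distribution on $\mathcal X$. Then for every such distribution, $\FI(\Ds,\hat\theta)$ has margin $C'\eps$ at level $\theta$ with probability at least $1-C'\delta$.
\end{corollary}

\begin{proof}
Consider the distributions that give a fixed non-empty transaction of $\mathcal X$ with probability $u$, and the empty one otherwise. The algorithm distinguishes $u=\theta+\eps$ from every $u<\theta$. As $u$ tends to $\theta$, the divergence per sample tends to a limit of at most $\eps^2/(\theta(1-\theta))$. By Fact~\ref{f:bh}, $n\eps^2\ge\frac\theta2\ln\frac1{4\delta}\ge\theta L/8$. Since $\eps\le\theta$, it follows that $\eta=O(\eps)$.

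For $s\in[\theta,2\theta]$, replace each input transaction by the empty one, independently with probability $1-\theta/s$, before running the algorithm. This multiplies all true frequencies by $\theta/s$, so it gives margin $\eps s/\theta\le2\eps$ at level $s$ for every distribution on $\mathcal X$. Replicas of distributions on $\mathcal X$ are again supported on $\mathcal X$. Take $q=n$, $g=30$, and $\beta=\delta$. As in the previous proof, $r(2\eps)=O(\eps+\eta)=O(\eps)$, so $r(2\eps)\le C'\eps\le\theta$ for $C'$ large enough. The claim follows from Thm.~\ref{thm:main}.
\end{proof}

\subsection{The coefficient 2 cannot be lowered.}
For fixed $\eps$ and $\delta$, the additive terms in Corol.~\ref{cor:main} vanish as $n$ grows. The next theorem therefore shows that no algorithm satisfies the second part of that corollary with a coefficient below $2$, even if it reads far more than $n$ transactions.

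\begin{theorem}\label{thm:two}
Let $\eps>0$, $\theta+2\eps\le1$, and $\gamma,\beta\in(0,1)$. There is an $m_0$ such that, for every $N$, there are a set of items and a finite family $\Pi$ of distributions with the following properties.
\begin{enumerate}
\item For every $\pi\in\Pi$ and $m\ge m_0$, margin $\eps$ is attainable around $\pi$ at every level, with no transactions and probability $1-\beta$.
\item For every algorithm that reads $N$ transactions, there is a $\pi\in\Pi$ on which its output has margin $(2-\gamma)\eps$ at level $\theta$ with probability at most $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=\min\{\theta/2,\gamma\eps/7\}$, $u=\eps-2\kappa$, and $a_j=\theta-2\kappa+ju\in[0,1]$ for $j=0,1,2$. There are $M$ items, and $\Pi$ has one distribution for each way of labelling them \emph{low} or \emph{high}. To generate a transaction, draw $U$ uniformly from $[0,1]$ and include the items independently given $U$, as follows.
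\begin{itemize}
\item A low item is included if $U\le a_0$, is included with probability $\kappa$ if $a_0<U\le a_1$, and is excluded otherwise.
\item A high item is included if $U\le a_1$, is included with probability $1-\kappa$ if $a_1<U\le a_2$, and is excluded otherwise.
\end{itemize}

Let $m_0=\ln(6/\beta)/(2\kappa^2)$, and generate a sample $P$ of size $m\ge m_0$. By Hoeffding's inequality, with probability at least $1-\beta$ the fraction of draws with $U\le a_j$ differs from $a_j$ by less than $\kappa$, for $j=0,1,2$. Then $f_P(A)\in(a_0-\kappa,a_1+\kappa)$ if $A$ contains a low item, and $f_P(A)\in(a_1-\kappa,a_2+\kappa)$ otherwise. Both intervals have length $\eps$. An algorithm that knows $\pi$ reports the itemsets whose interval has left endpoint at least $s$. This proves the first property.

A low item has true frequency $a_0+\kappa u<\theta$. A high item has true frequency $a_2-\kappa u\ge\theta+2\eps-7\kappa\ge\theta+(2-\gamma)\eps$. An output with margin $(2-\gamma)\eps$ must therefore identify every label.

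Choose the labels by independent fair coins, and condition on the values $U_1,\dots,U_N$ used to generate the input. The \emph{column} of an item is the vector recording which input transactions contain it. The pairs (label, column) are independent across items. Under either label, the column equals $z=(\one[U_i\le a_1])_{i\le N}$ with probability at least $\kappa^N$. Given all the columns, the labels are independent, and an item with column $z$ has each label with probability at least $\kappa^N/2$. If $T$ items have column $z$, the algorithm is thus correct with conditional probability at most $(1-\kappa^N/2)^T$. The expectation of this bound is at most $(1-\kappa^{2N}/2)^M$, which is at most $\beta$ for large $M$. So for some labelling the success probability is at most $\beta$.
\end{proof}

\section{Analytical evaluation}\label{sec:eval}

We now compare~\eqref{eq:alg} with the earlier methods on the same dataset. For sign vectors $\sigma^1,\dots,\sigma^k\in\{-1,1\}^n$ and a family $\mathcal F$ of itemsets, the Monte-Carlo Rademacher average is
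\[
\hat R(\mathcal F)=\frac1k\sum_{j=1}^k\max_{A\in\mathcal F}\frac1n\sum_{i=1}^n\sigma^j_i\,\one[A\subseteq\tau_i].
\]
TFP-R~\cite{MCR} draws the signs uniformly at random. In each round it takes the family $\mathcal F$ of itemsets not yet reported, computes a bound $\hat\eps$ equal to $2\hat R(\mathcal F)$ plus non-negative concentration terms, and reports the itemsets with frequency at least $\theta+\hat\eps$.

\subsection{The leading term.}
Let $\sigma$ be $+1$ on $\Ds_1$ and $-1$ on $\Ds_2$, and compute $\hat R$ from the two vectors $\sigma$ and $-\sigma$. Since $f_1(A)-f_2(A)=\frac2n\sum_i\sigma_i\one[A\subseteq\tau_i]$, every dataset satisfies
\[
\hat\theta\le\theta+2\hat R(\mathcal F)+\eta+1/n
\]
for every non-empty family $\mathcal F$ that contains the itemsets with $\min\{f_1(A),f_2(A)\}<c$. Our threshold thus obeys a Rademacher bound with the same leading coefficient as that of TFP-R, although with balanced signs in place of independent ones. It can be far below this bound, because a large value of $f_1(A)-f_2(A)$ has no effect on $\hat\theta$ when $f_1(A)$ itself is small.

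\subsection{An unbounded gap.}
Let $\theta=1/4$ and $2\eta\le\Delta\le1/6$. The items are one item $a$ and a set $K$ of $n^3$ others. With probability $1/4+\Delta$, a transaction is $\{a\}$. With probability $1/5$ it is \emph{long}, namely $K\setminus\{x\}$ for a uniformly random $x\in K$. Otherwise it is empty. The only TFI is $\{a\}$.

\begin{theorem}\label{thm:sep}
Fix $\delta$ and $k$, and let $n\to\infty$. With probability at least $1-\delta-o(1)$, our output is exactly $\{\{a\}\}$. With probability $1-o(1)$, neither the method of~\cite{RV} nor TFP-R reports $\{a\}$.
\end{theorem}

\begin{proof}
With probability $1-o(1)$, the long transactions in $\Ds$ are distinct and form a fraction $1/5+o(1)$ of each half, and $f_\Ds(\{a\})\le5/12+o(1)$.

Since $\eta\ge\sqrt{L/(2m)}$, Hoeffding's inequality gives $f_i(\{a\})\ge c$ for $i=1,2$ with probability at least $1-\delta$. Every other itemset occurs only in long transactions. Hence $h_1,h_2\le1/5+o(1)$, so $\hat\theta=\theta$ and the output is $\{\{a\}\}$.

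The subsets of $K$ of size $|K|/2$ form an antichain that shatters any $|K|/2$ distinct long transactions. Its VC-dimension is at least $n^3/2$, and its empirical VC-dimension on $\Ds$ is at least $n/6$. For such dimensions, both deviation bounds of~\cite[Thms.~1 and~2]{RV} exceed $1$. So $\eps_1>1$, the candidate family of the second stage contains this antichain, $\eps_2>1$, and the output is empty.

For TFP-R, fix an item $x_0\in K$ that belongs to all long transactions of $\Ds$. Let $B_j$ consist of $x_0$ and the items missing from those long transactions $\tau_i$ that have $\sigma^j_i=-1$. Then $B_j$ is contained exactly in the long transactions with sign $+1$. With probability $1-o(1)$, for all $j$,
\[
\frac1n\sum_i\sigma^j_i\one[B_j\subseteq\tau_i]=f_\Ds(B_j)=\frac1{10}+o(1).
\]
As long as all the $B_j$ are in $\mathcal F$, we have $\theta+\hat\eps\ge9/20-o(1)$. By induction they stay in $\mathcal F$ in every round, and $\{a\}$ is never reported, because $5/12<9/20$.
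\end{proof}

On these distributions we detect a gap $\Delta$ of order $n^{-1/2}$, while both earlier methods miss a gap of $1/6$. The argument for TFP-R still applies if the indicators are shifted by $-1/2$, which changes $\hat R$ by $o(1)$. It also applies if the itemsets with frequency below $\theta-\hat\eps$ are discarded between rounds, since the $B_j$ are not among them.

\section{Conclusions}\label{sec:concl}
A threshold obtained by comparing the two halves of the dataset excludes false positives and has, on every distribution, a locally minimax margin, up to a constant factor and the sampling error of one itemset. With a constant factor more data than the competitor the factor approaches $2$, and no algorithm does better. Theorems~\ref{thm:rules} and~\ref{thm:main} use only the fact that a pattern either occurs in a transaction or does not, so they hold for any finite pattern language.

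The results are theoretical, and we have run no experiments. They do not imply that our output contains that of TFP-R on every dataset, and the constant for equal sample sizes is large and not optimized. Finding the best such constant is an open problem, as is determining how much can be gained by averaging over several splits.

\end{document}
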